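# Arbitrary Concave Shapes of the Dynamic Mean-Variance Frontier with No-Shorting Constraints and a Random Interest Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

When short-selling is prohibited and the interest rate is deterministic, the continuous-time efficient frontier is a straight line determined by two Riccati equations. We show that only monotonicity and concavity survive when the interest rate and the risk premium are both random. Take any $C^3$ function with positive first and negative second derivative on a compact interval of positive standard deviations. After a sufficiently large vertical translation, its graph is exactly an arc of an efficient frontier. The market has one stock, one Brownian motion, constant volatility, a bounded positive risk premium, and an interest rate as close to a given constant as desired. In particular, the value function need not be made of even countably many quadratic pieces. We also find the least translation needed for polygons when any number of stocks is allowed. An increasing concave polygon, continued horizontally and with first edge not on a line through the origin, is a limit of efficient frontiers if and only if its largest slope is at most the ratio of mean to standard deviation at its last vertex.

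**Keywords.** continuous-time, mean-variance portfolio selection, short-selling prohibition, random interest rate, efficient frontier, stochastic LQ control, inverse problem

**AMS subject classifications.** 91G10, 93E20

**Abbreviated Title.** Shapes of No-Shorting Frontiers

## 1 Introduction

The efficient frontier of Markowitz [13] has a simple shape in the standard models. In a single period without constraints it is a hyperbola or a line in the mean–standard-deviation diagram (Merton [14]). A ban on short sales breaks it into finitely many such arcs, possibly with kinks (Dybvig [4]). In continuous time with deterministic coefficients, Zhou and Li [18] obtained a line by stochastic linear-quadratic (LQ) control.

Li, Zhou and Lim [11] showed that the line persists when short-selling is prohibited. Their value function consists of two quadratic pieces, each given by a Riccati equation. They closed by asking for an extension to markets in which all the coefficients are random.

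Much of that extension has been achieved. Hu and Zhou [8] treated random appreciation rates and volatilities by two stochastic Riccati equations, and again found a line. Related results hold for discounted semimartingale prices [1], regime switching [7], and jumps [15, 16]. These frontier formulas require a deterministic interest rate. For instance, Shi and Xu [16] let the rate depend on the regime when shorting is allowed, but take it deterministic when shorting is prohibited.

With a random rate and no constraint, the variance is still quadratic in the mean (Lim and Zhou [12]). With a random rate and a constraint, there are existence results and optimality conditions (Labbé and Heunis [9], Zhang and Li [17]), and it has been observed that the frontier ceases to be a half-line [15]. The closest indication of a richer structure is due to Li, Li, Li and Luo [10]. They note that, with random initial wealth and no shorting, two moments of that wealth do not determine the optimal rule. To our knowledge, it has not been determined which curves can occur.

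This paper addresses that inverse question, in the spirit of Debreu's theorem on excess demand functions [2]. We prove two results.

First, let $F$ be a $C^3$ function with $F'>0>F''$ on a compact interval in $(0,\infty)$. For every sufficiently large initial wealth $x$, the curve $xe^{r_0T}+F$ is exactly an arc of the frontier of a one-stock market whose interest rate stays near a prescribed $r_0>0$ (Theorem 4.1). The market meets all the standing assumptions of [11], except that the interest and appreciation rates are random. The piecewise quadratic solution of [11] therefore has no extension to fully random coefficients.

Second, the translation cannot be dispensed with, however many stocks are traded. For increasing concave polygons that end in a horizontal ray, we find the exact height at which they become limits of frontiers, apart from one degenerate position (Theorem 5.1).

The first construction uses the fact that a no-shorting investor can move wealth between two scenarios in one direction only. A chain of such transfers makes wealth pass through any prescribed increasing concave polygonal map. We place the chain on a rare event that carries almost all the variance. This realizes $F$ approximately, and mixing in a continuum of the markets solved in [11] removes the error. The necessary condition in the second result adapts the device of stopping at zero, familiar from the theory of the variance-optimal martingale measure [3].

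Section 2 sets up the model. Section 3 studies a constrained LQ problem with a random endowment. Sections 4 and 5 prove the two results, Section 6 gives examples, and Section 7 concludes. Three analytic lemmas are in the Appendix.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

A prime denotes the transpose of a matrix or the derivative of a scalar function. We write $y_\pm=\max(\pm y,0)$, $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, and $\operatorname{sd}X$ for the standard deviation. Inequalities between vectors are componentwise.

The filtration $\{\mathcal F_t\}$ is the augmented natural filtration of an $n$-dimensional Brownian motion $W$. The space of square integrable, progressively measurable processes is $L^2_{\mathcal F}$.

We shall often use events $A=\{W(t_0)>w\}$, with $W$ scalar. For $t<t_0$,

$$
d\,\mathbb P(A\mid\mathcal F_t)=\gamma(t)\,dW(t),\qquad
\gamma(t)=\frac{1}{\sqrt{2\pi(t_0-t)}}\exp\Big(-\frac{(w-W(t))^2}{2(t_0-t)}\Big). \tag{1}
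$$

The process $\gamma$ is positive and continuous, and it tends to zero at $t_0$ almost surely. Hence its paths are bounded. More generally, every bounded nondecreasing function of $W(t_0)$ has a nonnegative integrand in its martingale representation.

### 2.2 Problem Formulation

A *market* $\mathcal M$ on $[0,T]$ consists of an initial wealth $x>0$, an interest rate $r$, appreciation rates $b=(b_1,\dots,b_m)'$, and an $m\times n$ volatility matrix $\sigma$. The coefficients are bounded and progressively measurable, and $\sigma\sigma'$ is uniformly positive definite. We call the market *standard* if, as in [11], $m=n$ and $b_i>r>0$ for all $i$.

Put $B=b-r\mathbf 1$. A portfolio $u\in L^2_{\mathcal F}$ is admissible if $u\ge0$. Its wealth satisfies

$$
dX=(rX+B'u)\,dt+u'\sigma\,dW,\qquad X(0)=x .
$$

With $R=\exp\int_0^Tr\,dt$ and $\pi(t)=u(t)\exp(-\int_0^tr\,ds)$, this becomes

$$
X(T)=R\,(x+G(T)),\qquad G(t)=\int_0^t\pi'(B\,ds+\sigma\,dW). \tag{2}
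$$

We call $G(T)$ a *gain* when $\pi\ge0$. The gains form a convex cone. Let $\mathcal X$ be the set of admissible terminal wealths.

**Definition 2.1** The *efficient frontier* of $\mathcal M$ is

$$
F_{\mathcal M}(s)=\sup\{EX:\ X\in\mathcal X,\ \operatorname{sd}X\le s\},\qquad \sup\emptyset=-\infty .
$$

Since $\mathcal X$ is convex, $F_{\mathcal M}$ is concave and nondecreasing.

**Lemma 2.1** (i) For $\pi\in L^2_{\mathcal F}$ of any sign, $E\int_0^T|\pi|^2dt\le C\,EG(T)^2$, where $C$ depends only on $T$ and the bounds on the coefficients. In particular, the cone of gains is closed in $L^2$.

(ii) Let $\vartheta$ be bounded and progressively measurable, and let $d\rho=-\rho\,\vartheta'dW$ with $\rho(0)=1$. If $\sigma\vartheta\ge B$, then $E[\rho(T)G(T)]\le0$ for every gain. If $\sigma\vartheta=B$, this expectation vanishes for $\pi$ of any sign.

*Proof.* Itô's formula gives

$$
EG(t)^2+E\int_t^T|\sigma'\pi|^2ds=EG(T)^2-2E\int_t^TGB'\pi\,ds .
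$$

The inequalities of Young and Gronwall yield (i). Part (ii) follows from $E[\rho(T)G(T)]=E\int_0^T\rho\,\pi'(B-\sigma\vartheta)\,dt$. ∎

## 3 A Constrained LQ Problem with a Random Endowment

In this section and the next, $W$ is scalar.

### 3.1 Blocks and Their Values

A *block* on $[t_0,t_1]$ is a pair $(\theta,L)$ defined in terms of the increments of $W$ after $t_0$. Here $\theta\ge0$ is a bounded progressively measurable process, and $L$ is a bounded random variable known at $t_1$. The *value* of the block is

$$
V(y)=\min_{\pi\ge0}E\,(y+L+G)^2,\qquad G=\int_{t_0}^{t_1}\pi\,(\theta\,dt+dW). \tag{3}
$$

Let $\mathcal V$ be the set of all values. By Brownian scaling it does not depend on the interval. Let $\overline{\mathcal V}$ be its closure under locally uniform convergence. For convex functions this is the same as pointwise convergence.

Every $V\in\mathcal V$ is convex. It grows quadratically at both infinities, because Lemma 2.1(ii) with $\vartheta=\theta$ gives $V(y)\ge(y+E\rho L)^2/E\rho^2$, where $\rho$ is the terminal density. The set $\mathcal V$ contains $y^2$. Translating or scaling $L$ shows that $\mathcal V$ is invariant under

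$$
V\mapsto V(\cdot+y_0),\qquad V\mapsto a^2V(\cdot/a)\quad(a>0). \tag{4}
$$

We use the following form of dynamic programming. If $\xi\in L^2(\mathcal F_{t_0})$, $A\in\mathcal F_{t_0}$, and $\pi$ may depend on the whole past, then

$$
\min_{\pi\ge0}E[1_A(\xi+L+G)^2]=E[1_AV(\xi)]. \tag{5}
$$

The inequality $\ge$ follows by conditioning on $\mathcal F_{t_0}$, which is independent of the later increments. The reverse inequality follows by pasting optimal controls when $\xi$ takes finitely many values, and by approximation in general.

For a convex nondecreasing function $g:\mathbb R\to[0,\infty)$, define

$$
\varphi_g(\lambda)=\min_{d\in\mathbb R}\{(d-\lambda)^2+g(d)^2\}. \tag{6}
$$

This is the least mean square distance to the target $\lambda$ when a mean $d$ costs a standard deviation $g(d)$. The rest of the section proves the following.

**Proposition 3.1** For every such $g$, the function $y\mapsto\varphi_g(-y)$ belongs to $\overline{\mathcal V}$.

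### 3.2 One-Way Transfers

For $0<p<1$ and $a>0$ with $p\ge(1-p)a$, put

$$
[V,U]_{p,a}(y)=\min_{z\ge0}\{pV(y+z)+(1-p)U(y-az)\}. \tag{7}
$$

**Lemma 3.1** If $V\in\overline{\mathcal V}$ and $U\in\mathcal V$, then $[V,U]_{p,a}\in\overline{\mathcal V}$.

*Proof.* By Lemma A.1 we may assume $V\in\mathcal V$. Choose $A=\{W(1)>w\}$ of probability $p$, and let $p(t)=\mathbb P(A\mid\mathcal F_t)$, with integrand $\gamma$ as in (1). Put $q=a/(1+a)$, so that $q\le p$. Define

$$
\rho(t)=\frac qp\,p(t)+\frac{1-q}{1-p}(1-p(t)),\qquad
\theta(t)=\Big(\frac{1-q}{1-p}-\frac qp\Big)\frac{\gamma(t)}{\rho(t)},\qquad
q(t)=\frac{q\,p(t)}{p\,\rho(t)} .
$$

Then $\rho$ is bounded above and away from zero, $\theta\ge0$, $q(0)=q$, and $q(1)=1_A$. Itô's formula gives

$$
d\rho=-\rho\theta\,dW,\qquad dq(t)=\frac{q(1-q)}{p(1-p)}\,\frac{\gamma}{\rho^2}\,(\theta\,dt+dW).
$$

Let $\tau_k=1\wedge\inf\{t:\gamma(t)\ge k\}$. Almost surely $\tau_k=1$ for large $k$. Form a block on $[0,2]$ with premium $\theta1_{\{t<\tau_k\}}$ on $[0,1]$, followed by a block of value $V$ on $A$ and a block of value $U$ on $A^c$. By (5), its value is

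$$
V_k(y)=\min_GE[1_AV(y+G)+1_{A^c}U(y+G)],
$$

where $G$ ranges over the gains on $[0,1]$.

For $z\ge0$, the variable $z(1+a)(q(\tau_k)-q)$ is such a gain. It converges boundedly to $z$ on $A$ and to $-az$ on $A^c$. Hence $\limsup V_k(y)\le[V,U]_{p,a}(y)$.

For the opposite bound, let $G_k$ be optimal, with integrand $\pi_k$. These gains are bounded in $L^2$ by quadratic growth, and

$$
E[\rho(\tau_k)G_k]=0,\qquad
E[p(\tau_k)G_k]=E\int_0^{\tau_k}\pi_k\,(\theta p(t)+\gamma)\,dt\ge0 .
$$

Moreover, $\rho(\tau_k)\to\rho(1)$ and $p(\tau_k)\to1_A$ in $L^2$. Every limit point $(z,\tilde z)$ of $(E[G_k\mid A],E[G_k\mid A^c])$ therefore satisfies $qz+(1-q)\tilde z=0$ and $z\ge0$. Thus $\tilde z=-az$, and Jensen's inequality gives $\liminf V_k(y)\ge[V,U]_{p,a}(y)$. ∎

### 3.3 Proof of Proposition 3.1

Let $\mathcal C$ be the closure of $\{\alpha U:\alpha>0,\ U\in\mathcal V\}$. It is a closed cone containing $\overline{\mathcal V}$. By (4), it is invariant under increasing affine substitutions of the variable.

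*Step 1: a one-sided penalty.* Let $V(y)=(y-k)^2$ and $p=1-k^{-3}$. For $y\le k$, the choice $z=k-y$ gives $[V,V]_{p,1}(y)\le4k^{-3}(y-k)^2$. Letting $k\to\infty$ shows that $0\in\overline{\mathcal V}$. Consequently

$$
[0,y^2]_{1/2,1}=\tfrac12y_-^2\in\overline{\mathcal V}. \tag{8}
$$

*Step 2: inserting a corner.* Fix $y_0\in\mathbb R$, $a>0$ and $U\in\mathcal V$. By (8) and Lemma 3.1, for $p$ near one the cone $\mathcal C$ contains

$$
\frac{[\frac12(y_0-\cdot)_+^2,\,U]_{p,a}(y)}{1-p}
=\min_{z\ge0}\Big\{\frac{p}{2(1-p)}(y_0-y-z)_+^2+U(y-az)\Big\}.
$$

As $p\uparrow1$, the minimizers stay bounded and the penalty becomes a constraint. Thus $\mathcal C$ contains

$$
y\mapsto\min_{z\ge(y_0-y)_+}U(y-az). \tag{9}
$$

By scaling and Lemma A.1, the same holds for every $U\in\mathcal C$ with $U(-\infty)=\infty$. If $U$ is also nonincreasing, then (9) equals $U\circ h$, where

$$
h(y)=y-a(y_0-y)_+ .
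$$

*Step 3: a chain of corners.* Let $\psi$ be strictly increasing, concave and piecewise linear, with finitely many corners. We claim that $(\psi_-)^2\in\mathcal C$.

If $\psi$ is affine, this follows from (8). Otherwise let $y_0$ be its leftmost corner, and obtain $\tilde\psi$ from $\psi$ by prolonging the second linear piece to the left. Then $\psi=\tilde\psi\circ h$, where $1+a$ is the ratio of the first two slopes. Step 2 and induction prove the claim.

The function $g(-y)$ is a pointwise limit of such functions $\psi_-$. Indeed, take for $-\psi$ a maximum of finitely many supporting lines of $g(-y)$, minus $y/k$. Hence

$$
g(-\,\cdot)^2\in\mathcal C. \tag{10}
$$

*Step 4: placing the chain on a rare event.* Fix $U\in\mathcal V$, $\alpha>0$ and $k>0$. For large $a$, the probability $p=1-\alpha/a^2$ satisfies $p\ge(1-p)a$. By (4) and Lemma 3.1, $\overline{\mathcal V}$ contains

$$
[(\cdot-k)^2,\ a^2U(\cdot/a+k)]_{p,a}(y)
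=\min_{z\ge0}\{p(y+z-k)^2+\alpha U(y/a-z+k)\}.
$$

Put $d=z-k$. Let $a\to\infty$, using Lemma A.1, and then let $k\to\infty$. This shows that $\min_d\{(y+d)^2+\alpha U(-d)\}$ belongs to $\overline{\mathcal V}$. Finally let $\alpha U\to g(-\,\cdot)^2$, as (10) permits. By Lemma A.1 the limit is $\varphi_g(-y)$. ∎

**Remark 3.1** For any $t_0<t_1<T$, the approximating blocks can be taken on $[t_0,T]$, with $\theta>0$ and with $L$ already known at $t_1$. Start with a block on $[t_0,t_1]$ and put $\theta=0$ afterwards. By Jensen's inequality this leaves $V$ unchanged. Then add a small constant $\delta>0$ to $\theta$. Gains change by $\delta\int\pi\,dt$, and the optimal controls remain bounded in $L^2_{\mathcal F}$ by Lemma 2.1(i). The values therefore converge as $\delta\to0$.

## 4 Efficient Frontiers with One Stock

Fix $T>0$, $0<\eta<r_0$, and a compact interval $I\subset(0,\infty)$. Let $F\in C^3(I)$ satisfy $F'>0>F''$. Extend it, with the same properties, to a compact interval $I'\subset(0,\infty)$ whose interior contains $I$. For $s\in I'$ define

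$$
\lambda(s)=F(s)+\frac{s}{F'(s)},\qquad \varphi(\lambda(s))=s^2+\frac{s^2}{F'(s)^2}. \tag{11}
$$

Since $\lambda'=F'+1/F'-sF''/F'^2>0$, this defines $\varphi$ on the interval $J=\lambda(I')$. Differentiation gives

$$
\varphi'(\lambda(s))=\frac{2s}{F'(s)}=2(\lambda(s)-F(s)). \tag{12}
$$

Hence $\varphi\in C^3(J)$ and $\varphi''<2$. Also $(\sqrt\varphi)'(\lambda(s))=(1+F'(s)^2)^{-1/2}$ lies in $(0,1)$ and has positive derivative. So $\varphi$ is *regular* in the sense of Lemma A.2.

Write $c=xe^{r_0T}$ and $\varepsilon=1/c$. For every sufficiently small $\varepsilon$ we shall construct a market in which

$$
\min_{X\in\mathcal X}E(X-c-\lambda)^2=\varphi(\lambda),\qquad\lambda\in J. \tag{13}
$$

### 4.1 From an Endowment to an Interest Rate

Let $t_0=T/3$ and $t_1=2T/3$. Suppose that $\xi$ and $L$ are bounded random variables, known at $t_0$ and $t_1$ respectively, and that $\theta$ is a bounded positive premium. Set

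$$
\sigma=1,\qquad b=r+\theta,\qquad
r(t)=r_0+\frac3T\,1_{\{t>t_1\}}\log\big[(1+\varepsilon\xi)(1+\varepsilon L)\big]. \tag{14}
$$

Then $R=e^{r_0T}(1+\varepsilon\xi)(1+\varepsilon L)$. We absorb the factor $e^{r_0T}$ into the controls, and after $t_0$ also the factor $1+\varepsilon\xi$. By (2), the terminal wealths are exactly the variables

$$
X=c+L+(1+\varepsilon L)\big(\xi+(1+\varepsilon\xi)G_0+G_1\big), \tag{15}
$$

where $G_0$ and $G_1$ are gains on $[0,t_0]$ and $[t_0,T]$.

For a block $(\theta,L)$ as in Remark 3.1, with value $V$, we therefore introduce

$$
V_\varepsilon(y,\lambda)=\min_GE\big[L+(1+\varepsilon L)(y+G)-\lambda\big]^2 .
$$

The analogue of (5) holds for $V_\varepsilon$, with the same proof.

**Lemma 4.1** For a fixed block and small $\varepsilon$, the following hold.

(i) $V_\varepsilon(y,\lambda)\to V(y-\lambda)$ locally uniformly as $\varepsilon\to0$.

(ii) $V_\varepsilon(\cdot,\lambda)$ is differentiable and strongly convex, with a modulus independent of $\varepsilon$ and $\lambda$.

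(iii) If $1+\varepsilon\lambda>0$, then $V_\varepsilon(y,\lambda)=(1+\varepsilon\lambda)^2\,V_\varepsilon\big(\frac{y-\lambda}{1+\varepsilon\lambda},0\big)$.

*Proof.* Assume $\varepsilon|L|\le\frac12$. The optimal gains are bounded in $L^2$, locally uniformly in $(y,\lambda)$. Thus $\varepsilon L(y+G)$ has norm $O(\varepsilon)$, which gives (i).

The squared distance to a closed convex set is differentiable, and hence so is $V_\varepsilon$. Let $G,\tilde G$ be optimal for $y,\tilde y$. Using their average at the midpoint, and then Lemma 2.1(ii), we get

$$
\frac{V_\varepsilon(y,\lambda)+V_\varepsilon(\tilde y,\lambda)}2-V_\varepsilon\Big(\frac{y+\tilde y}2,\lambda\Big)
\ge\frac{\|y-\tilde y+G-\tilde G\|^2}{16}\ge\frac{(y-\tilde y)^2}{16\,E\rho^2}.
$$

This proves (ii). For (iii), write the expression being squared as $(1+\varepsilon L)(c+y+G)-(c+\lambda)$ and divide it by $1+\varepsilon\lambda$. ∎

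### 4.2 Removing the Approximation Error

A block on $[t_0,T]$ with $L=0$ and constant premium $\Theta>0$ has the two-piece value found in [11]:

$$
v(y)=y_+^2+Py_-^2,\qquad P=e^{-\Theta^2(T-t_0)}. \tag{16}
$$

For $y\ge0$ this holds because $EG\ge0$. For $y<0$, the lower bound $y^2/E\rho^2=Py^2$ is attained by the feedback $\pi(t)=-\Theta(y+G(t))$.

For a measure $\mu$, write $v_\mu(\lambda)=\int v(y-\lambda)\,\mu(dy)$. Let $K\supset J$ be the interval of Lemma A.3, and $|K|$ its length. We make the following choices, in order.

1. Define $\beta>0$ by $5\beta=\min_J\varphi'$. Choose $\Theta$ so that $2P|K|\le\beta$. Then $v'(y-\lambda)\ge-\beta$ for $y\in K$ and $\lambda\in J$.

2. Take $\mu_0$ from Lemma A.3. Choose $\alpha\in(0,1)$ so small that
$$\psi=\frac{\varphi-\alpha v_{\mu_0}}{1-\alpha}$$
is regular and $\psi'\ge4\beta$ on $J$. By Lemma A.2, $\psi=\varphi_g$ on $J$ for some $g$, and $\varphi_g$ is $C^3$ near $J$.

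3. Choose a small $\delta>0$ and a smooth probability density $\chi$ supported in $[-\delta,\delta]$. We require that $\varphi_g'>3\beta$ on the closed $2\delta$-neighbourhood of $J$.

4. By Proposition 3.1 and Remark 3.1, choose a block whose value $V$ is close to $\varphi_g(-\,\cdot)$.

Consider

$$
\Psi(\lambda)=\int V_\varepsilon(y,\lambda)\chi(y)\,dy
=(1+\varepsilon\lambda)^3\int V_\varepsilon(w,0)\,\chi\big(\lambda+(1+\varepsilon\lambda)w\big)\,dw,
$$

where the second equality is Lemma 4.1(iii). In the last expression, all derivatives in $\lambda$ fall on smooth factors. We therefore have three successive limits in $C^3(J)$:

- As $\varepsilon\to0$, $\Psi$ tends to $\int V(w)\chi(\lambda+w)\,dw$.
- As $V\to\varphi_g(-\,\cdot)$, this tends to $\int\varphi_g(\lambda-y)\chi(y)\,dy$.
- As $\delta\to0$, the latter tends to $\psi$.

Choices 3 and 4 can thus be made so that, for all small $\varepsilon$, the function $v_{\mu_0}+\frac{1-\alpha}{\alpha}(\psi-\Psi)$ lies in the neighbourhood given by Lemma A.3. There is then a probability measure $\mu$ on $K$, depending on $\varepsilon$, such that

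$$
\varphi=(1-\alpha)\Psi+\alpha v_\mu\quad\text{on }J. \tag{17}
$$

By convexity, $\partial_yV_\varepsilon$ lies between the backward and forward difference quotients of step $\delta$. These are uniformly close to the corresponding quotients of $y\mapsto\varphi_g(\lambda-y)$. So we can also arrange that, for a constant $C_0$ and all small $\varepsilon$,

$$
-C_0\le\partial_yV_\varepsilon(y,\lambda)\le-3\beta,\qquad|y|\le\delta,\ \lambda\in J. \tag{18}
$$

### 4.3 The Market

We implement the mixture (17) by a lottery drawn from $W(t_0)$. The no-shorting constraint will keep the investor from hedging it.

Let $A=\{W(t_0)>w\}$ have probability $\alpha$. By quantile transforms, define $\xi$ as a function of $W(t_0)$ that is nondecreasing on each side of $w$, with conditional law $\chi(y)\,dy$ on $A^c$ and $\mu$ on $A$. On $[t_0,T]$, use the chosen block on $A^c$ and the block $(\Theta,0)$ on $A$. The premium on $[0,t_0]$ remains to be specified.

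By (15) and (5), the least cost after a first-period gain $G_0$ is

$$
\mathcal J(G_0)=E\Big[1_{A^c}V_\varepsilon\big(\xi+(1+\varepsilon\xi)G_0,\lambda\big)+1_A\,v\big(\xi+(1+\varepsilon\xi)G_0-\lambda\big)\Big].
$$

Equation (17) says that $\mathcal J(0)=\varphi(\lambda)$. Convexity gives $\mathcal J(G_0)\ge\mathcal J(0)+E[\kappa G_0]$, where

$$
\kappa=(1+\varepsilon\xi)\big[1_{A^c}\,\partial_yV_\varepsilon(\xi,\lambda)+1_A\,v'(\xi-\lambda)\big].
$$

For small $\varepsilon$, uniformly in $\lambda\in J$, the variable $\kappa$ has three properties.

- It is bounded by a constant $C$.
- It is a nondecreasing function of $W(t_0)$ on each side of $w$. Indeed, if $|f|\le C_1$ and $f(\tilde y)-f(y)\ge c_1(\tilde y-y)$ for $y<\tilde y$ in a bounded interval, with $c_1>0$, then $(1+\varepsilon y)f(y)$ is increasing there for small $\varepsilon$. This applies to $v'$, and by Lemma 4.1(ii) and (18) to $\partial_yV_\varepsilon$.
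- When $\varepsilon|\xi|\le\frac14$, we have $\kappa\le-9\beta/4$ on $A^c$ and $\kappa\ge-5\beta/4$ on $A$.

Consequently $\kappa-\beta1_A$ is a nondecreasing function of $W(t_0)$. The martingale $\kappa(t)=E[\kappa\mid\mathcal F_t]$ therefore has an integrand $\zeta\ge\beta\gamma$, with $\gamma$ as in (1). Define

$$
\theta(t)=\min\{1,\beta\gamma(t)/C\}>0,\qquad t<t_0 .
$$

This does not depend on $\lambda$. For every gain $G_0$,

$$
E[\kappa G_0]=E\int_0^{t_0}\pi(t)\big(\theta(t)\kappa(t)+\zeta(t)\big)\,dt\ge0 .
$$

So $G_0=0$ is optimal, and (13) holds.

The variables $\xi$ and $L$ are bounded independently of $\varepsilon$. Hence (14) gives $|r-r_0|\le\eta$ for small $\varepsilon$, and the market is standard.

### 4.4 Efficient Frontier

Let $s\in I$ and $\lambda=\lambda(s)$, and let $X^*$ attain the minimum in (13). The function $\tilde\lambda\mapsto E(X^*-c-\tilde\lambda)^2$ dominates $\varphi$ on $J$ and touches it at the interior point $\lambda$. Comparing derivatives and values, and using (11) and (12), we find

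$$
EX^*=c+F(s),\qquad\operatorname{sd}X^*=s .
$$

No portfolio with this mean has smaller variance, since it would have a smaller cost in (13).

Suppose that some $X\in\mathcal X$ had $\operatorname{sd}X\le s$ and a larger mean. Since $F(s)<\lambda$, a suitable convex combination of $X$ and $X^*$ would have standard deviation at most $s$ and mean closer to $c+\lambda$. This again contradicts (13). We have proved the first main result.

**Theorem 4.1** Let $T>0$ and $0<\eta<r_0$. Let $I\subset(0,\infty)$ be a compact interval, and let $F\in C^3(I)$ satisfy $F'>0>F''$. For every sufficiently large $x$ there is a standard market $\mathcal M$ with initial wealth $x$, one stock, $\sigma\equiv1$ and $|r-r_0|\le\eta$, such that

$$
F_{\mathcal M}(s)=xe^{r_0T}+F(s)\qquad\text{for all }s\in I .
$$

Each of these points is attained, and $s^2$ is the minimum variance for the mean $xe^{r_0T}+F(s)$.

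A continuous concave nondecreasing function on $I$ is a uniform limit of functions to which the theorem applies: take its Bernstein polynomials and add small multiples of $\sqrt s$. Conversely, limits of frontiers are concave and nondecreasing. This gives a complete description of the limiting shapes.

**Corollary 4.1** A continuous function on $I$ is a uniform limit of functions $F_{\mathcal M}-xe^{r_0T}$, with $\mathcal M$ a standard one-stock market satisfying $\sigma\equiv1$ and $|r-r_0|\le\eta$, if and only if it is concave and nondecreasing.

**Remark 4.1** The random rate and the constraint are both essential. Without the former the frontier is a line [8], and without the latter it is a hyperbola or a line [12]. The bound on $b-r$ in Theorem 4.1 is independent of $x$, but it depends on $F$ and may be very large.

## 5 The Least Height of a Polygonal Frontier

We now ask how high a curve must lie in order to be a limit of frontiers without further translation. Let $N\ge1$ and

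$$
0<s_0<\dots<s_N<s_{N+1}=\infty,\qquad f_1>\dots>f_N>f_{N+1}=0 .
$$

Let $F$ be a continuous function on $[s_0,\infty)$ of the form

$$
F(s)=\iota_j+f_js,\qquad s_{j-1}\le s<s_j,\quad j=1,\dots,N+1. \tag{19}
$$

Write $d_i=F(s_i)$ for $0\le i\le N$. Vertex $i$ and edge $j$ are called *adjacent* if $i\in\{j-1,j\}$. In that case $d_i-f_js_i=\iota_j$.

### 5.1 A Lower Bound

Assume $\iota_1\ne0$, and suppose that $F_{\mathcal M_k}\to F$ pointwise on $(s_0,\infty)$. The initial wealth, the dimensions and the bounds on the coefficients may all depend on $k$. Moving $s_0$ slightly to the right, we may assume convergence at $s_0$ too. We suppress the index $k$, and all limits are as $k\to\infty$.

*Step 1: all the risk is proportional to one random variable.* Choose $X_i\in\mathcal X$ with $\operatorname{sd}X_i\le s_i$ and $EX_i\to d_i$.

Take a supporting line of $F_{\mathcal M}$ at a fixed interior point of edge $j$. By concavity, its slope $\hat f_j\ge0$ and its intercept $\hat\iota_j$ converge to $f_j$ and $\iota_j$. Every $X\in\mathcal X$ satisfies $EX-\hat f_j\operatorname{sd}X\le\hat\iota_j$.

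The left side is the minimum of $E[(1-\hat f_jZ)X]$ over the weakly compact convex set $\{EZ=0,\ \|Z\|\le1\}$. For a function affine in each of two variables that range over convex sets, and continuous in one that ranges over a compact set, the minimum over the latter commutes with the supremum over the former [5]. Hence this set contains some $Z_j$ for which $H_j=1-\hat f_jZ_j$ satisfies

$$
E[H_jX]\le\hat\iota_j\qquad\text{for all }X\in\mathcal X. \tag{20}
$$

For adjacent $i,j$ we also have $E[H_jX_i]\ge EX_i-\hat f_js_i$, so

$$
E[H_jX_i]\to\iota_j . \tag{21}
$$

If $j\le N$, then $f_j>0$, and (21) says that the inner product of $Z_j$ and $(X_i-EX_i)/s_i$ tends to one. Both lie in the unit ball, so their distance tends to zero. Put $Z=Z_1$ and pass along the polygon. We obtain $EZ=0$, $EZ^2\to1$, and

$$
X_i=d_i+s_iZ+o(1),\qquad H_j=1-f_jZ+o(1)\quad\text{in }L^2 \tag{22}
$$

for all $i$ and $j$. For $j=N+1$ this only uses $\hat f_j\to0$.

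*Step 2: stopping at zero.* Write $X_i=RY_i(T)$, with $Y_i=x+G_i$ as in (2), and put $Q_j(t)=E[H_jR\mid\mathcal F_t]$. Both processes are continuous.

The gains form a cone. So (20) gives $E[H_jRG]\le0$ for every gain $G$, and $xQ_j(0)\le\hat\iota_j$. For adjacent $i,j$, (21) then implies

$$
xQ_j(0)\to\iota_j,\qquad E[H_jRG_i(T)]\to0 .
$$

For any stopping time $\tau\le T$, both $G_i(\tau)$ and $G_i(T)-G_i(\tau)$ are gains. Their inner products with $H_jR$ are nonpositive, and their sum tends to zero. Therefore, uniformly in $\tau$,

$$
E[H_jX_i-Q_j(\tau)Y_i(\tau)]\to0 .
$$

Select either $Y_i$ or $Q_j$. Let $A$ be the event that the selected process has a zero in $[0,T]$, and let $\tau$ be its first zero, with $\tau=T$ on $A^c$. The last display becomes

$$
E[1_AH_jX_i]\to0. \tag{23}
$$

*Step 3: two signs.* First select $Y_N$, and apply (23) with $j=N$ and $j=N+1$. By (22), $X_N$ is a fixed linear combination of $H_N$ and $H_{N+1}$, up to $o(1)$. Thus $E[1_AX_N^2]\to0$. On $A^c$ we have $X_N>0$, because $Y_N(0)=x>0$. Hence $\|(X_N)_-\|\to0$.

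Next select $Q_1$, and apply (23) with $i=0$ and $i=1$. Since $d_0s_1-d_1s_0=\iota_1(s_1-s_0)\ne0$, the variable $H_1$ is a fixed linear combination of $X_0$ and $X_1$, up to $o(1)$. Thus $E[1_AH_1^2]\to0$. On $A^c$, $H_1$ has the sign of $Q_1(0)$, which is eventually that of $\iota_1$. Since $EH_1=1$, this sign must be positive. Hence $\|(H_1)_-\|\to0$.

Together with (22), the two conclusions give

$$
d_N-f_1s_N=\lim E[H_1X_N]\ge0. \tag{24}
$$

### 5.2 A Matching Construction

Conversely, suppose that $f_1s_N\le d_N$. Adding a small constant to $F$, we may assume that the inequality is strict. The numbers $d_i-f_1s_i$ are nonincreasing in $i$, so they are all positive. In particular $0<\iota_1<\dots<\iota_{N+1}$.

*Step 1: two-valued payoffs.* Choose $z$ with $f_1<z<\min_id_i/s_i$. Take independent Brownian motions $W^0,\dots,W^N$ and an event $A=\{W^1(T/2)>w\}$ of probability $z^2/(1+z^2)$. Let $Z=1/z$ on $A$ and $Z=-z$ on $A^c$. Then $EZ=0$, $EZ^2=1$, and

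$$
X_i=d_i+s_iZ>0,\qquad H_j=1-f_jZ>0 .
$$

The martingales $M_{ij}(t)=E[X_iH_j\mid\mathcal F_t]$ are bounded above and away from zero. They satisfy $dM_{ij}=M_{ij}\,\omega_{ij}\,dW^1$, where

$$
\omega_{ij}=\frac{(\Lambda_{ij}-1)\,\gamma}{1+(\Lambda_{ij}-1)\,\mathbb P(A\mid\mathcal F_t)},\qquad
\Lambda_{ij}=\frac{d_i+s_i/z}{d_i-s_iz}\cdot\frac{1-f_j/z}{1+f_jz}.
$$

Since the intercepts are positive, $s_i/d_i$ increases with $i$. Hence $\Lambda_{ij}$ increases in each index, and so does $\omega_{ij}$.

On $[0,T/2]$ define

$$
U_0=1,\qquad U_i=U_{i-1}\frac{M_{ii}}{M_{i-1,i}}\quad(1\le i\le N),\qquad
D_j=\frac{M_{j-1,j}}{U_{j-1}}\quad(1\le j\le N+1).
$$

These processes are bounded, and $D_jU_i=M_{ij}$ for adjacent $i,j$. Moreover,

$$
U_i(0)=1,\quad U_i(T/2)=X_i/X_0,\qquad D_j(0)=\iota_j,\quad D_j(T/2)=H_jX_0 .
$$

Write

$$
dU_i=U_i(\alpha_i\,dt+\nu_i\,dW^1),\qquad dD_j=-D_j(\kappa_j\,dt+\theta_j\,dW^1).
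$$

All the coefficients are bounded by a multiple of $\gamma+\gamma^2$. We have $\nu_0=0$ and

$$
\nu_i-\nu_{i-1}=\omega_{ii}-\omega_{i-1,i}\ge0,\qquad
\theta_j-\theta_{j+1}=\omega_{j,j+1}-\omega_{jj}\ge0 .
$$

For adjacent $i,j$, the martingale property gives $\alpha_i=\kappa_j+\theta_j\nu_i$. In particular $\alpha_i-\alpha_{i-1}=\theta_i(\nu_i-\nu_{i-1})$. The increments in $i$ of $\alpha_i-\kappa_j-\theta_j\nu_i$ are therefore $(\theta_i-\theta_j)(\nu_i-\nu_{i-1})$. They are nonnegative for $i\le j$ and nonpositive for $i\ge j$. Hence

$$
\alpha_i\le\kappa_j+\theta_j\nu_i\qquad\text{for all }i,j. \tag{25}
$$

*Step 2: the market.* Fix large numbers $k$ and $\ell$. Let $\tau$ be the first time that $\gamma\ge k$ or $|W^0|\ge k$, capped at $T/2$. Let $e_0,\dots,e_N$ be the coordinate vectors. Before $\tau$, the stocks $0,\dots,N$ have volatility rows and excess returns

$$
\sigma_0=\ell e_0',\qquad\sigma_i=(\ell e_0+\nu_ie_1+\ell^{-1}e_i)'\quad(i\ge1),\qquad B_i=\ell^2+\alpha_i .
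$$

After $\tau$, let $\sigma$ be the identity and $B_i=1/\ell$. The matrix $\sigma$ is bounded and triangular, with diagonal entries at least $1/\ell$, so it is uniformly nondegenerate. For $\ell$ large relative to $k$, every $B_i$ is positive.

Put $\Gamma(t)=\exp(\ell W^0(t)+\ell^2t/2)$ and

$$
R=\frac{X_0}{x\,\Gamma(\tau)} .
$$

This variable is known at $T/2$, and is bounded above and away from zero. Take $x$ so small that $R\ge e^T$. Let $r=1$ on $[0,T/2]$ and $r=\frac2T\log R-1$ afterwards. Then $\exp\int_0^Tr\,dt=R$, and the market is standard.

*Step 3: attaining the vertices.* Let $S_i$ be the discounted price of stock $i$, with $S_i(0)=1$. Before $\tau$,

$$
d(S_i/\Gamma)=(S_i/\Gamma)\big(\alpha_i\,dt+\nu_i\,dW^1+1_{\{i\ge1\}}\ell^{-1}dW^i\big).
$$

Holding all wealth in stock $i$ until $\tau$, and then in the bond, yields $X_0S_i(\tau)/\Gamma(\tau)$. As $\ell\to\infty$, this tends in $L^2$ to $X_0U_i(\tau)$, by stability of linear equations with bounded coefficients. As $k\to\infty$, the latter tends boundedly to $X_i$.

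Along a diagonal sequence of markets, convex combinations of these portfolios give

$$
\liminf F_{\mathcal M}(s)\ge F(s),\qquad s>s_0 .
$$

*Step 4: bounding all other portfolios.* Fix $j$ and put $\tilde\kappa=\kappa_j+|\theta_j|/\ell$. Define

$$
\vartheta=(\ell+\tilde\kappa/\ell)\,e_0+\theta_je_1\quad\text{before }\tau,\qquad
\vartheta=\ell^{-1}\mathbf 1\quad\text{after }\tau .
$$

By (25), $\sigma\vartheta\ge B$. Let $\rho$ be as in Lemma 2.1(ii), and put

$$
H=\frac{\iota_j\,\rho(T)}{xR}=\frac{\iota_j\,\rho(T)\,\Gamma(\tau)}{X_0}.
$$

Then $E[HX]\le\iota_j$ for all $X\in\mathcal X$. The covariance inequality, used as in [6], gives

$$
F_{\mathcal M}(s)\le\frac{\iota_j+s\operatorname{sd}H}{EH}. \tag{26}
$$

Before $\tau$,

$$
d(\rho\Gamma)=-\rho\Gamma\big(\tilde\kappa\,dt+\ell^{-1}\tilde\kappa\,dW^0+\theta_j\,dW^1\big).
$$

Also $\rho(T)/\rho(\tau)\to1$ in every $L^p$, $p<\infty$, as $\ell\to\infty$. So $H$ tends in $L^2$ to $D_j(\tau)/X_0$ as $\ell\to\infty$, and this tends to $H_j$ as $k\to\infty$.

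We choose the diagonal sequence to include these limits for every $j$. Since $EH_j=1$ and $\operatorname{sd}H_j=f_j$, (26) yields

$$
\limsup F_{\mathcal M}(s)\le\min_j(\iota_j+f_js)=F(s).
$$

Together with (24), this proves the second main result.

**Theorem 5.1** Let $F$ be a polygon of the form (19) with $\iota_1\ne0$. The following are equivalent.

(i) $F$ is a pointwise limit on $(s_0,\infty)$ of efficient frontiers of markets with arbitrary initial wealths and arbitrary numbers of stocks and Brownian motions.

(ii) $F$ is such a limit for standard markets with $N+1$ stocks.

(iii) $f_1\le F(s_N)/s_N$.

**Corollary 5.1** Let $F$ be continuous, concave and nondecreasing on $[s_-,s_+]\subset(0,\infty)$. If its right derivative at $s_-$ is at most $F(s_+)/s_+$, then $F$ is a pointwise limit on $(s_-,s_+]$ of frontiers of standard markets.

*Proof.* Interpolate $F(s)+\varepsilon(\sqrt s+s_+/\sqrt{s_-})$ on a fine grid, and continue it horizontally. The resulting polygon satisfies (iii) strictly, so $\iota_1>0$. Apply the theorem, and let $\varepsilon$ and the mesh tend to zero. ∎

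**Remark 5.1** Theorem 4.1 keeps the interest rate nearly constant and makes the initial wealth large. The construction in Section 5.2 reaches the least possible height, but its interest rates and volatilities are not bounded uniformly along the sequence.

## 6 Two Examples

**A logarithmic frontier.** Take $F(s)=\log s$ on $[1,2]$. Theorem 4.1 provides a one-stock market in which, with $c=xe^{r_0T}$, the minimum variance for the mean $d$ is

$$
\operatorname{Var}X(T)=e^{2(d-c)},\qquad c\le d\le c+\log2 .
$$

Here (11) gives $\lambda(s)=\log s+s^2$ and $\varphi''(\lambda(s))=4s^2/(1+2s^2)$. Thus $\varphi'''>0$. By Rolle's theorem, $\varphi$ agrees with any quadratic polynomial at no more than three points of $\lambda([1,2])$.

Keep the coefficients of this market fixed. The value $\min E(X(T)-\Lambda)^2$ is homogeneous of degree two in the initial wealth and the target $\Lambda$. So for fixed $\Lambda>0$ there is an interval of initial wealths on which the value function meets each quadratic polynomial at most three times. It cannot be assembled from finitely or countably many quadratic pieces.

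**A polygon with a threshold.** Join the points $(1,c)$, $(2,c+2)$ and $(3,c+3)$, and continue horizontally. Here $f_1=2$ and $\iota_1=c-2$, and condition (iii) reads $c\ge3$.

For $c\ge3$, the polygon is a limit of frontiers of three-stock markets. For $2<c<3$, it is positive, nondecreasing and concave, and all its edges have positive intercepts. Even so, no sequence of markets in the sense of Section 2 has it as a limit.

## 7 Conclusion

Under a short-selling prohibition, a random interest rate and a random risk premium can produce every smooth arc with positive slope and negative curvature, up to a vertical translation. One stock and an arbitrarily small fluctuation of the rate suffice. Thus the piecewise quadratic structure found in [11] does not extend to fully random coefficients. Without translation, continuity of the price paths imposes a further inequality, which is sharp for the polygons of Theorem 5.1.

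We have not determined the least smoothness needed for exact realization, the least number of stocks needed in Theorem 5.1, or the degenerate case $\iota_1=0$.

## Appendix

### Convex analysis

**Lemma A.1** Let finite convex functions $f_k$ on $\mathbb R$ converge pointwise to a finite function $f$. If $f(+\infty)=\infty$, then $\inf_{z\ge z_0}f_k\to\inf_{z\ge z_0}f$ for every $z_0$. If also $f(-\infty)=\infty$, the infima over $\mathbb R$ converge.

*Proof.* Pointwise convergence of finite convex functions is locally uniform. Choose $z_1>z_0$ with $f(z_1)>f(z_0)$. For large $k$, the function $f_k$ is increasing beyond $z_1$, so the infimum may be taken over $[z_0,z_1]$. The second statement is similar. ∎

Call $\psi\in C^3(J)$, with $J$ a compact interval, *regular* if

$$
\psi>0,\qquad\psi''<2,\qquad0<(\sqrt\psi)'<1,\qquad(\sqrt\psi)''>0\quad\text{on }J .
$$

The regular functions form an open subset of $C^3(J)$.

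**Lemma A.2** If $\psi$ is regular, there is a convex nondecreasing $g:\mathbb R\to[0,\infty)$ such that $\varphi_g$ equals $\psi$ on $J$ and is $C^3$ in a neighbourhood of $J$.

*Proof.* Extend $\psi$ to a regular function on a slightly larger interval, and put $D=\sqrt\psi$. Define

$$
d(\lambda)=\lambda-\psi'/2,\qquad s(\lambda)=\sqrt{\psi-\psi'^2/4}=D\sqrt{1-D'^2}>0 .
$$

Then $d'>0$ and $(s^2)'=\psi'd'$. The function defined by $g(d(\lambda))=s(\lambda)$ therefore has derivative

$$
\frac{\psi'}{2s}=\frac{D'}{\sqrt{1-D'^2}},
$$

which is positive and increasing. Extend $g$ to $\mathbb R$ by its end tangents, and take the positive part.

The convex function $d\mapsto(d-\lambda)^2+g(d)^2$ has zero derivative at $d(\lambda)$. Its value there is $\psi'^2/4+s^2=\psi$. ∎

### Mixtures of two-piece values

**Lemma A.3** Let $J=[\lambda_-,\lambda_+]$ and $K=[\lambda_--1,\lambda_++3]$, and let $v$ be given by (16) with $0<P<1$. There is a probability measure $\mu_0$ on $K$, with $v_{\mu_0}\in C^3(J)$, such that every function in some $C^3(J)$-neighbourhood of $v_{\mu_0}$ equals $v_\mu$ on $J$ for a probability measure $\mu$ on $K$.

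*Proof.* Consider signed measures consisting of a continuous density $f$ on $J$ and four atoms, located at $y_0=\lambda_--1$ and $y_i=\lambda_++i$ for $i=1,2,3$. On $J$,

$$
v_\mu''(\lambda)=2\mu((\lambda,\infty))+2P\mu((-\infty,\lambda)),\qquad v_\mu'''=-2(1-P)f .
$$

Thus a prescribed function in $C^3(J)$ determines $f$. It remains to match a quadratic polynomial and the total mass, which is a four-dimensional problem.

The atoms $y_1,y_2,y_3$ contribute the pairs $((y_i-\lambda)^2,1)$. These span the three-dimensional space of pairs in which the mass equals the coefficient of $\lambda^2$. The atom $y_0$ contributes $(P(y_0-\lambda)^2,1)$, which lies outside that space.

Hence $f$ and the four weights exist, are unique, and depend linearly and continuously on the prescribed function and mass. Take for $\mu_0$ a probability measure with constant positive density on $J$ and four positive weights. Positivity then persists in a neighbourhood. ∎
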